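# Variational inequalities on the set of common fixed points of pseudocontractions with unknown inner products

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a monotone variational inequality on the set of common fixed points of $N$ Lipschitz continuous mappings of $\mathbb R^d$, each pseudocontractive for its own unknown inner product. We assume exact evaluations and known bounds on the Lipschitz constants, the condition numbers, the size of the monotone operator and the norm of a common fixed point. We give a deterministic method that reaches accuracy $\varepsilon$ in the residuals and in a restricted dual gap. Its number of evaluations is linear in $N$ and polynomial in $d$, $\log(1/\varepsilon)$ and the logarithms of the bounds. No error bound or interior point is assumed.

For quasi-pseudocontractions and small $\varepsilon$, the same problem needs $(1/\varepsilon)^{\Omega(d)}$ evaluations. If the quasi-pseudocontractions share one unknown inner product and only small residuals are required, the deterministic complexity is $\Theta(d^2\log(1/\varepsilon))$ for fixed $N$, fixed bounds (condition number bound at least $2$), $d\ge8$ and $\varepsilon\le d^{-50}$. In infinite dimensions no deterministic method always converges, even for two linear projections.

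**MSC:** Primary 47J25; 47H09; secondary 47J20; 68Q17

**Keywords:** variational inequalities; common fixed points; pseudocontractions; quasi-pseudocontractions; oracle complexity

## 1 Introduction and preliminaries

Let $T_1,\dots,T_N$ be self-mappings of a real Hilbert space $H$, let $\mathcal F=\bigcap_{i=1}^N\operatorname{Fix}(T_i)$ be nonempty, and let $F:H\to H$ satisfy
$$\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2\qquad(x,y\in H)$$
for some $\eta\ge0$. We seek $x^*\in\mathcal F$ with
$$\langle Fx^*,p-x^*\rangle\ge0\quad\text{for all }p\in\mathcal F.\tag{1.1}$$

Yamada [1] showed how to solve (1.1) from values of the mappings alone, when the $T_i$ are nonexpansive, $F$ is Lipschitz continuous and $\eta>0$. Zhou and Wang [2] added Ishikawa's auxiliary step [3]. On the whole space their iteration reads
$$y_{ni}=(1-\alpha_{ni})x_n+\alpha_{ni}T_ix_n,\qquad x_{n+1}=(I-\lambda_n\mu F)\Big(\beta_{n0}x_n+\sum_{i=1}^N\beta_{ni}T_iy_{ni}\Big).\tag{1.2}$$
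With suitable parameters it converges strongly for Lipschitz continuous quasi-pseudocontractions such that each $I-T_i$ is demiclosed at zero.

No inner product occurs in (1.2), but the proof requires one inner product to fit all $N+1$ mappings. This is restrictive. The iteration mapping of a preconditioned or primal-dual solver is typically nonexpansive for an inner product determined by that solver's data [4]. When several solvers are used as black boxes, their inner products differ and are unknown. Section 3 shows that (1.2) can then fail in the plane. We ask whether any method can solve (1.1) efficiently in this situation.

For a known inner product, cutting-plane methods have polynomial complexity; see Huang, Khachiyan and Sikorski [5] for contractions, and Anagnostides, Farina, Sandholm and Zhang [6] for the Minty condition. Anagnostides et al. [7] treated one contraction for an unknown inner product, and Daskalakis, Farina and Zhang [8] generalized their algorithm. These results find a fixed point of a single mapping. We know of no earlier polynomial bound for intersecting fixed point sets that belong to different unknown inner products, or for selecting a point from such a set.

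The reductions of optimization to membership [9–11] do not settle this question. They need an interior point and a test of proximity to the set. A fixed point set may have empty interior, and a point with very small residual may be far from it.

To state our results, let $B$ be the closed Euclidean unit ball of $\mathbb R^d$. Let $\mathcal M_\kappa$ be the set of symmetric matrices with $I\preceq M\preceq\kappa I$, and write $\langle x,y\rangle_M=\langle x,My\rangle$. A mapping $T=I-A$ is *$M$-pseudocontractive* if
$$\langle Ax-Ay,x-y\rangle_M\ge0\quad\text{for all }x,y.$$
It is *$M$-quasi-pseudocontractive* if it has a fixed point and this inequality holds whenever $y\in\operatorname{Fix}(T)$. The latter class contains the *$M$-quasi-nonexpansive* mappings, which have a fixed point and satisfy $\|Tx-p\|_M\le\|x-p\|_M$ for all $x$ and all $p\in\operatorname{Fix}(T)$. Our standing assumption is the following.

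**(H)** Each $T_i:\mathbb R^d\to\mathbb R^d$ is $M_i$-quasi-pseudocontractive for some $M_i\in\mathcal M_\kappa$. Each $A_i=I-T_i$ is $L$-Lipschitz continuous in the Euclidean norm, where $L\ge1$. Moreover, $\mathcal F\cap B\ne\emptyset$.

The radius of $B$ is a normalization. A method knows $d,N,L,\kappa$ and may evaluate the mappings exactly at adaptively chosen points. It does not know the $M_i$. Its cost is the number of evaluations.

For $0<\varepsilon\le1$, we call $x$ an *$\varepsilon$-fixed point* if $\max_i\|A_ix\|\le\varepsilon$. We call it an *$\varepsilon$-solution* if, in addition,
$$\langle Fp,x-p\rangle+\eta\|x-p\|^2\le\varepsilon\quad\text{for all }p\in\mathcal F\cap B.\tag{1.3}$$

In this paper we prove that $\varepsilon$-solutions have polynomial cost for pseudocontractions with different unknown inner products (Theorem 2.1) and exponential cost for quasi-pseudocontractions (Theorem 2.2). Thus two classes that are covered by a single proof in [2] are separated exponentially. We also determine the cost of one shared unknown inner product (Theorem 2.3), and show that finite dimension is essential (Theorem 2.4). For fixed $N\ge2$, $L\ge4$, $\kappa\ge2$, and for $d\ge8$, $\varepsilon\le d^{-50}$, the deterministic cost of an $\varepsilon$-fixed point is as follows.

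| Inner products | Pseudocontractions | Quasi-pseudocontractions |
|---|---|---|
| known | $O(d\log\frac1\varepsilon)$ | $O(d\log\frac1\varepsilon)$ |
| unknown, equal | $O(d^2\log\frac1\varepsilon)$ | $\Theta(d^2\log\frac1\varepsilon)$ |
| unknown, different | $(d\log\frac1\varepsilon)^{O(1)}$ | $(1/\varepsilon)^{\Theta(d)}$ |

The first row and the upper bounds in the second row adapt known ideas. Our proofs also use the passage from optimization to separation [10], determinant-doubling exchanges [12], accuracy certificates [13] and resisting oracles [9].

We need five lemmas. A *central cut* intersects a convex body with a closed half-space whose boundary contains its centroid.

**Lemma 1.1** [14] *A central cut retains at most the fraction $1-1/e$ of the volume. Hence, in an $n$-dimensional normed space, if the initial body lies in a ball of radius $R$, no ball of radius $r\le R$ survives more than $3n\ln(R/r)$ central cuts.*

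The next lemma combines the idea of treating the matrix as an unknown, as in [7, 8], with an extragradient cut, as in [6].

**Lemma 1.2** *Assume* (H) *with $M_1=\dots=M_N=M$. Then an $\varepsilon$-fixed point can be found with $O(Nd^2\log(2\kappa L/\varepsilon))$ evaluations.*

*Proof* Put $\alpha=1/(2\kappa L)$. If $A=A_i$ and $y=x-\alpha Ax$, then $\|Ay-Ax\|\le\|Ax\|/(2\kappa)$. Therefore
$$\langle Ay,Ax\rangle_M\ge\tfrac12\|Ax\|^2,\qquad\|Ay\|\le2\|Ax\|.\tag{1.4}$$

Consider pairs $(P,q)$, where $P$ is symmetric and $q\in\mathbb R^d$, with norm $\max\{\|P\|,\|q\|\}$. Start from the body given by $\frac12I\preceq P\preceq2\kappa I$ and $\|q\|\le2\kappa$. At the centroid $(P,q)$ of the current body, put $x=P^{-1}q$, so that $\|x\|\le4\kappa$. Stop if $x$ is an $\varepsilon$-fixed point.

Otherwise choose $A=A_i$ with $\|Ax\|>\varepsilon$, and put $y=x-\alpha Ax$ and $a=Ay\ne0$. For $p\in\mathcal F\cap B$, (1.4) gives
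$$\langle a,Mx-Mp\rangle=\langle a,y-p\rangle_M+\alpha\langle a,Ax\rangle_M\ge\alpha\varepsilon\|a\|/4.\tag{1.5}$$
The cut $\{(P',q'):\langle a,P'x-q'\rangle\ge0\}$ is central and retains the ball of radius $\alpha\varepsilon/(20\kappa)$ about $(M,Mp)$. Apply Lemma 1.1 with $n=d(d+3)/2$. □

If the $M_i$ are known, (1.5) gives a cut for $p$ itself in $\mathbb R^d$. This proves the first row of the table.

**Lemma 1.3** *Let $T=I-A$ satisfy* (H) *and be $M$-pseudocontractive with $M\in\mathcal M_\kappa$. Let $R\ge1$, and let $z$ be a convex combination of points $z_j\in RB$ with $\|Az_j\|\le\delta$. Then*
$$\langle Ay,z-y\rangle_M\le\kappa\delta(R+\|y\|)\quad\text{for all }y,\qquad\|Az\|^2\le12\kappa^2LR\delta.$$

*Proof* The first inequality follows by averaging $\langle Ay,z_j-y\rangle_M\le\langle Az_j,z_j-y\rangle_M$. For the second, take $y=z-\alpha Az$ with $\alpha=1/(2\kappa L)$. Since $\|Az\|\le L(R+1)$, we have $\|y\|\le2R$. By (1.4), $\alpha\|Az\|^2/2\le3\kappa R\delta$. □

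The following lemma replaces the membership reductions. It allows arbitrarily large gaps between successive sets. Its search for a nearly smooth boundary point is in the spirit of the smooth variational principle [15].

**Lemma 1.4** *Let $\rho\ge1$, $1\le r\le d$ and $m=\lceil2^{19}\rho^4d^3\rceil+2$. Let $K_0\subset\dots\subset K_m$ be closed convex subsets of $\mathbb R^r$ containing the unit ball. For $0\le j<m$, suppose that test $j$ accepts every point of $K_j$ and accepts only points of $K_{j+1}$.*

*There is a deterministic procedure, using a number of tests polynomial in $d$ and $\rho$, that returns either nothing or an accepted point $u$ with $\|u\|_\infty=\rho$. It returns a point whenever $K_0$ contains some $b$ with $\|b\|_\infty=2\rho$.*

*Proof* Put $R=\rho\sqrt d$, $\tau=1/(32R\sqrt d)$ and $s=\tau/(256R)$. Suppose that test $m-1$ rejects a point $u$ with $\|u\|_\infty=\rho$. We first construct a unit vector $g$ with
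$$\langle g,u-b/2\rangle\ge\tfrac14\quad\text{for all }b\in K_0\text{ with }\|b\|_\infty=2\rho.\tag{1.6}$$

Let $e=u/\|u\|$ and $x^\perp=x-\langle e,x\rangle e$, and define
$$\Phi(x)=\langle e,x\rangle+64R\|x^\perp\|^2.$$
Note that $\|\nabla\Phi\|\ge1$. We maintain a pair $(x,j)$ with $x\notin K_j$, starting from $(u,m-1)$. Put $g=\nabla\Phi(x)/\|\nabla\Phi(x)\|$, and let $e_i'$ be the projection of the $i$th coordinate vector onto $g^\perp$. Apply test $j-1$ to the points
$$x-s\tau g\pm se_i',\qquad1\le i\le r.$$
If one is rejected, move to it and decrease $j$ by one. Otherwise stop.

A move has length less than $1/2$ and lowers $\Phi$ by at least $s\tau-128Rs^2=s\tau/2$. As long as $\langle e,x\rangle\ge0$, the inequality $\Phi(x)\le\|u\|\le R$ gives $\|x^\perp\|\le1/8$. Since $\|x\|>1$, this forces $\langle e,x\rangle>1/2$. By induction these bounds hold throughout. So there are at most $2R/(s\tau)\le m-2$ moves, and every required test exists.

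At the final pair $(x,j)$, all the tested points lie in $K_j$. Choose a unit vector $n$ with $\langle n,z\rangle\le\langle n,x\rangle$ on $K_j$. Then $|\langle n,e_i'\rangle|\le\tau\langle n,g\rangle$ for every $i$, and hence
$$\|n-g\|\le2\tau\sqrt d=1/(16R).$$
Also $\langle n,x\rangle\ge\max\{1,\langle n,b\rangle\}$, and $x=tu+x^\perp$ with $0<t\le1$. Thus
$$\langle n,u\rangle\ge\langle n,x\rangle-\tfrac18\ge\tfrac12\langle n,b\rangle+\tfrac38.$$
Since $\|u-b/2\|\le2R$, this proves (1.6).

Now treat each facet $Z$ of $[-\rho,\rho]^r$ in turn, starting at any $u\in Z$. If test $m-1$ accepts $u$, return it. Otherwise replace $u$ by the Euclidean projection $P_Z(u-g/4)$. Allow $\lceil64R^2\rceil+1$ rounds per facet. On a facet containing $b/2$, each rejection lowers $\|u-b/2\|^2$ by at least $1/16$, by (1.6). Its initial value is at most $4R^2$, so a point is returned. □

For a finite list of points $z_j$ with mean $c$, we call $G=\sum_j(z_j-c)(z_j-c)^{\mathsf T}$ its *scatter matrix*.

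**Lemma 1.5** *Let $z_0,\dots,z_d\in\mathbb R^d$ have mean $c$ and scatter matrix $G$, and let $\omega>0$.*

(i) *Their convex hull contains $c+SB$, where $S=G^{1/2}/(d+1)$.*

(ii) *If*
$$\langle w-c,(G+\omega^2I)^{-1}(w-c)\rangle\ge2(d+2),\tag{1.7}$$
*then adding $w$ and deleting a suitable point at least doubles $\det(G+\omega^2I)$.*

*Proof* Each point of $c+SB$ equals $c+\sum_j\theta_j(z_j-c)$ with $\sum_j\theta_j=0$ and $\|\theta\|\le1/(d+1)$. This proves (i).

Adding $w$ gives a new mean $c'$ and the scatter matrix $G'=G+\frac{d+1}{d+2}(w-c)(w-c)^{\mathsf T}$. The determinant is multiplied by at least $2(d+1)$. Over the $d+2$ points $z$, the numbers $\langle z-c',(G'+\omega^2I)^{-1}(z-c')\rangle$ sum to at most $d$. So one of them is at most $d/(d+2)$. Deleting that point subtracts $\frac{d+2}{d+1}(z-c')(z-c')^{\mathsf T}$ from $G'$ and multiplies the determinant by at least $1/(d+1)$. □

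## 2 Main results

**Theorem 2.1** *Assume* (H), *and let each $T_i$ be $M_i$-pseudocontractive, where the unknown matrices $M_i\in\mathcal M_\kappa$ may all differ. Let $F$ be monotone with modulus $\eta\ge0$, and let $\|Fx\|\le\Gamma$ on $2B$ for a known $\Gamma\ge1$. Put $\mathcal L=\log(2\kappa L\Gamma/\varepsilon)$. Then a deterministic method finds an $\varepsilon$-solution in $2B$ with*
$$O(Nd\mathcal L)+\operatorname{poly}(d,\mathcal L)$$
*evaluations. The polynomial does not depend on $N$.*

*Proof* Steps 1–3 establish the following claim for a single mapping $T=T_i$, with $A=A_i$ and $M=M_i$.

**Claim.** *Let $Y\subset B$ be a known nonempty closed convex set, and let $0<\varepsilon\le1$. With a number of evaluations polynomial in $d$ and $\log(2\kappa L/\varepsilon)$, one can either find $z$ with $\|Az\|\le\varepsilon$ and $\operatorname{dist}(z,Y)\le\varepsilon$, or correctly report that $Y\cap\operatorname{Fix}(T)=\emptyset$.*

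Put $f=\operatorname{dist}(\cdot,Y)$ and
$$R=6\kappa,\qquad Q=(d+2)^2,\qquad\beta=\frac1{2+8Q\sqrt d}.$$
Every point with $f\le4\kappa+1$ lies in $RB$. Let $m$ be given by Lemma 1.4 for $\rho=2Q$. For $\zeta\in(0,1)$, put
$$\omega=\zeta^{4(d+2)},\qquad n_1=\big\lceil d\log_2\big((d+2)R^2/\omega^2\big)\big\rceil.$$
Fix $\zeta$ so that
$$(3\kappa)^m\zeta\le1,\qquad2(n_1+1)\zeta\le\beta\varepsilon.\tag{2.1}$$
Since $n_1$ grows only logarithmically in $1/\zeta$, we may take $\log(1/\zeta)$ polynomially bounded. The first inequality implies $5\kappa Q\sqrt d\,\zeta\le1$. Finally, put
$$n_0=\lceil\beta^{-1}\ln(4\kappa/\varepsilon)\rceil,\qquad\ell=1+m(n_1+1)n_0.$$

**Step 1. A chain of convex sets.** Let $\nu=\omega^2/(11\kappa^2R)$. Define $\delta_0<\dots<\delta_\ell$ by
$$\delta_\ell=\frac{\varepsilon^2}{12\kappa^2LR},\qquad\delta_{k+1}=\frac{4\kappa R}{\nu}\delta_k,$$
and set
$$D_k=\operatorname{conv}\{z\in RB:\|Az\|\le\delta_k\}.$$
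These compact convex sets increase with $k$ and contain $\operatorname{Fix}(T)\cap B$. By Lemma 1.3, $\|Az\|\le\varepsilon$ on $D_\ell$.

For $k<\ell$ and $x\in RB$, we shall compute a point $y=\Pi_kx$ such that
$$\|y-z\|_M^2\le\|x-z\|_M^2+\omega^2\quad(z\in D_k),\qquad y\in D_{k+1}\ \text{ if }\|y\|\le R.\tag{2.2}$$

Put $\lambda=\nu/\delta_k$. The mapping $y\mapsto y+\lambda Ay$ is Lipschitz continuous and strongly monotone for $\langle\cdot,\cdot\rangle_M$, so it is bijective. If $x'=y+\lambda Ay$, then for every $z$,
$$\|y-z\|_M^2\le\|x'-z\|_M^2+2\lambda\langle Ay,z-y\rangle_M.\tag{2.3}$$
Taking $z\in\operatorname{Fix}(T)\cap B$ shows that $\|y\|\le2\kappa R$ whenever $\|x'\|\le R+1$.

We may therefore apply Lemma 1.2, after rescaling by $2\kappa R$, to the mapping whose residual is $y+\lambda Ay-x$. It produces $y$ with $\|x'-x\|\le\nu$. The cost is polynomial because $\log(1/\delta_0)$ is polynomially bounded. For $z\in D_k$, (2.3) and Lemma 1.3 give
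$$\|y-z\|_M^2\le\|x-z\|_M^2+5\kappa R\nu+6\kappa^2R\lambda\delta_k\le\|x-z\|_M^2+\omega^2.$$
Moreover, $\|Ay\|=\|x'-y\|/\lambda\le4\kappa R/\lambda=\delta_{k+1}$. This proves (2.2). In particular,
$$r\ge\omega\ \text{ and }\ \operatorname{dist}(x,D_k)\le r\quad\Longrightarrow\quad\|\Pi_kx-x\|\le3\kappa r.\tag{2.4}$$

**Step 2. Enlarging a simplex.** Suppose that
$$z_0,\dots,z_d\in D_k,\qquad k+m\le\ell,\qquad\max_jf(z_j)\le v,\qquad v+2\zeta\le4\kappa+1.$$
The points may be affinely dependent. Define $c,G,S$ as in Lemma 1.5. Then $c+SB\subset D_k$, and $f\le v$ on $c+SB$.

Call an output $w$ of one of $\Pi_k,\dots,\Pi_{k+m-1}$ *good* if $f(w)\le v+2\zeta$ and (1.7) holds. Both conditions can be checked, and a good point belongs to $D_{k+m}$. We describe a search of polynomial cost with the following property: if $Y\cap\operatorname{Fix}(T)\neq\emptyset$ and the search finds no good point, then
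$$f(c)\le(1-2\beta)(v+\zeta).\tag{2.5}$$

Choose $h\in\{\zeta^4,\zeta^8,\dots,\zeta^{4(d+1)}\}$ so that $S$ has no eigenvalue in $(\zeta^4h,h]$. This is possible because these $d+1$ intervals are disjoint. Use an orthonormal eigenbasis of $S$ as coordinates, and let $U$ be spanned by the eigenvectors with eigenvalues greater than $h$.

Let $S_+$ and $S_-$ agree with $S$ on $U$, and equal $hI$ and $\zeta^4hI$, respectively, on $U^\perp$. Since $\omega\le\zeta^4h$, we have $G+\omega^2I\preceq(d+2)^2S_-^2$. Hence (1.7) holds whenever
$$\|S_-^{-1}(w-c)\|\ge Q.\tag{2.6}$$

The search consists of two parts.

(a) Put $s=\zeta^3h$. Compute $\Pi_k(c\pm se_j)$ for every basis vector $e_j\in U^\perp$.

(b) If $U\ne\{0\}$, run Lemma 1.4 in $U$ with $\rho=2Q$ and
$$K_j=\{u\in U:f(c+Su)\le v+h,\ \operatorname{dist}(c+Su,D_{k+j})\le r_j\},\qquad r_j=(3\kappa)^j\zeta h.$$
Test $j$ accepts $u$ when $x=c+Su$ satisfies first $f(x)\le v+h$ and then $\|\Pi_{k+j}x-x\|\le r_{j+1}$.

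By (2.1), $\omega\le r_j\le h$ for $0\le j\le m$. The sets $K_j$ are closed, convex and increasing, and they contain the unit ball of $U$. By (2.4), test $j$ accepts all of $K_j$. By (2.2), it accepts only points of $K_{j+1}$. So Lemma 1.4 applies.

Let $p\in Y\cap\operatorname{Fix}(T)$. Suppose first that $\|S_+^{-1}(p-c)\|_\infty<4Q$. Then $c'=c-(p-c)/(4Q\sqrt d)$ lies in $c+S_+B$, hence within distance $h$ of $c+SB$. Since $c=2\beta p+(1-2\beta)c'$ and $f(p)=0$, convexity gives (2.5).

Otherwise the segment $[c,p]\subset D_k$ contains a point $p'$ with $\|S_+^{-1}(p'-c)\|_\infty=4Q$. It satisfies $f(p')\le v$. Write
$$p'=c+Sb+e,\qquad b\in U,\quad e\in U^\perp,\quad\|b\|_\infty\le4Q.$$
We show that the search finds a good point.

*Case 1: $\|e\|\le\zeta h$.* Then $\|b\|_\infty=4Q$ and $b\in K_0$. Part (b) returns an accepted $u$ with $\|u\|_\infty=2Q$. The corresponding output $w$ lies within distance $h$ of $c+Su$. Thus $f(w)\le v+2h$, and the $U$-component of $S_-^{-1}(w-c)$ has norm at least $2Q-1$. So $w$ is good.

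*Case 2: $\|e\|>\zeta h$.* Put $\theta=\zeta^2h/\|e\|<\zeta$. Since $\theta\|b\|/(1-\theta)\le1$, we have
$$c+\theta e=\theta p'+(1-\theta)\Big(c-\frac{\theta}{1-\theta}Sb\Big)\in D_k.$$
Let $u$ be the $M$-orthogonal projection of $\theta e$ onto $U$, and put $n=\theta e-u$. Then $\|u\|\le\sqrt\kappa\,\zeta^2h\le h$, so $c-u\in D_k$. Taking a midpoint gives $c+n/2\in D_k$. Furthermore,
$$Mn\in U^\perp,\qquad\|Mn\|\ge\|n\|\ge\zeta^2h.$$

Some point $x=c\pm se_j$ of part (a) therefore satisfies $\langle x-c,Mn\rangle\ge s\|Mn\|/\sqrt d$. Put $w=\Pi_kx$. Expanding (2.2) at $z=c+n/2$ and using $\omega\le s$, we obtain
$$\langle w-c,Mn\rangle\ge\langle x-c,Mn\rangle-2\kappa s^2.$$
Hence the $U^\perp$-component of $w-c$ has norm at least
$$s\big(d^{-1/2}-2\kappa\zeta\big)\ge Q\zeta s=Q\zeta^4h,$$
which gives (2.6). Taking $z=c$ in (2.2) gives $\|w-c\|\le2\kappa s\le h$, so $f(w)\le v+h$. Again $w$ is good.

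**Step 3. Proof of the claim.** Start with $z=\Pi_00$. Applying (2.2) to a fixed point in $B$ gives $\|z\|\le3\kappa$. Hence $z\in D_1$ and $f(z)\le4\kappa$.

While $v_0=f(z)>\varepsilon$, perform the following phase. Set $z_0=\dots=z_d=z$ and $v=v_0$, and run Step 2 repeatedly. Whenever it finds a good point, make the exchange of Lemma 1.5, increase $k$ by $m$, and increase $v$ by $2\zeta$. The phase ends when no good point is found.

Throughout the phase,
$$\omega^{2d}\le\det(G+\omega^2I)\le\big((d+2)R^2\big)^d.$$
So there are at most $n_1$ exchanges. By (2.1), we always have
$$v+2\zeta\le v_0+\beta\varepsilon\le\min\{(1+\beta)v_0,\ 4\kappa+1\}.$$

If $Y\cap\operatorname{Fix}(T)\ne\emptyset$, then (2.5) gives $f(c)\le(1-\beta)v_0$ at the end of the phase. If this inequality fails, report that the intersection is empty. Otherwise continue with $z=c$. There are at most $n_0$ phases, so all indices remain at most $\ell$. The final point lies in $D_\ell$ and satisfies $f(z)\le\varepsilon$. This proves the claim.

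**Step 4. Separation.** We return to the accuracy $\varepsilon$ of the theorem and put
$$\delta=\frac{\varepsilon^2}{24\kappa^2L},\qquad\xi=\frac{\delta^2}{96\kappa^2L}.$$
Given $x\in2B$ with $\|A_ix\|>\delta$, we find, at polynomial cost, a vector $u\in B$ such that
$$\langle u,x-p\rangle\ge\xi\quad\text{for all }p\in\operatorname{Fix}(T_i)\cap B.\tag{2.7}$$

Make central cuts in the space of vectors $u$, starting from $B$. At the centroid $u$, apply the claim, with accuracy $\xi$, to
$$Y=\{z\in B:\langle u,x-z\rangle\le\xi\}.$$
If $Y$ is empty or an empty intersection is reported, then (2.7) holds. Otherwise we obtain $z\in2B$ with $\|A_iz\|\le\xi$ and $\langle u,x-z\rangle\le2\xi$. In particular $z\neq x$. Retain the half-space $\{u':\langle u'-u,x-z\rangle\ge0\}$.

By Lemma 1.3 with $R=2$, the residual is at most $\delta/2$ on the convex hull of the points $z$ obtained so far. This hull has distance at least $\delta/(2L)\ge12\xi$ from $x$. So some unit vector $u^*$ satisfies $\langle u^*,x-z\rangle\ge12\xi$ for all these $z$. Since $\|x-z\|\le4$, the ball of radius $\xi$ about $u^*/2$ has survived every cut. By Lemma 1.1, we reach (2.7) after at most $3d\ln(1/\xi)$ cuts.

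**Step 5. The variational inequality.** Put $r=\min\{\xi,\varepsilon/\Gamma\}$. Starting from $2B$, make $\lfloor3d\ln(2/r)\rfloor+1$ central cuts as follows. At the centroid $x_k$, evaluate all the $A_ix_k$.

- If some residual exceeds $\delta$, obtain $u_k$ from Step 4 and retain $\{y:\langle u_k,x_k-y\rangle\ge0\}$.
- Otherwise call $k$ *productive* and retain $\{y:\langle Fx_k,x_k-y\rangle\ge0\}$. If $Fx_k=0$, then $x_k$ is already an $\varepsilon$-solution and we stop.

Let
$$P=\{y\in B:\langle u_k,x_k-y\rangle\ge\xi\text{ for every nonproductive }k\}.$$
This known compact convex set contains $\mathcal F\cap B$. For $y\in P$, the ball $y+rB$ survives all nonproductive cuts. By Lemma 1.1 it does not survive some productive cut. Hence
$$\min_{k\text{ productive}}\langle Fx_k,x_k-y\rangle\le r\Gamma\le\varepsilon\qquad(y\in P).$$

The minimax theorem gives convex weights $\theta_k$ on the productive indices, determined without further evaluations, such that
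$$\sum_k\theta_k\langle Fx_k,x_k-y\rangle\le\varepsilon\qquad(y\in P).$$
Put $x=\sum_k\theta_kx_k$. Lemma 1.3 gives $\|A_ix\|\le\varepsilon$ for every $i$. For $p\in\mathcal F\cap B$, convexity and the monotonicity of $F$ give
$$\langle Fp,x-p\rangle+\eta\|x-p\|^2\le\sum_k\theta_k\langle Fx_k,x_k-p\rangle\le\varepsilon.$$
There are $O(d\mathcal L)$ rounds. Each uses at most $N+1$ evaluations and at most one call to Step 4. □

**Remark 2.1** We count evaluations only. The polynomial has large degree, and Step 1 uses residuals as small as $2^{-\operatorname{poly}(d,\mathcal L)}$. We make no claim about bit complexity or practical speed.

**Corollary 2.1** *In Theorem* 2.1, *let $\eta>0$ and suppose that* (1.1) *has a solution $x^*\in B$. Then the outputs $x_\varepsilon$ satisfy*
$$\eta\|x_\varepsilon-x^*\|^2\le\varepsilon+\Gamma\operatorname{dist}(x_\varepsilon,\mathcal F),$$
*and $x_\varepsilon\to x^*$ as $\varepsilon\to0$. For $F=I$, they also satisfy $\|x_\varepsilon\|^2\le\min_{p\in\mathcal F}\|p\|^2+2\varepsilon$.*

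*Proof* Use (1.3) with $p=x^*$ and the inequality $\langle Fx^*,x-x^*\rangle\ge-\Gamma\operatorname{dist}(x,\mathcal F)$. The outputs are bounded and their cluster points lie in $\mathcal F$, so they converge to $x^*$. For $F=I$ and $\eta=1$, (1.3) reads $\langle x,x-p\rangle\le\varepsilon$, which implies the last assertion. □

We now show that Theorem 2.1 fails for the class considered in [2]. Demiclosedness is automatic for continuous mappings of $\mathbb R^d$.

**Theorem 2.2** *Let $d\ge3$, $1<\kappa\le2$ and $0<\varepsilon\le1/4$. Consider the mappings $T$ that satisfy* (H) *with $N=1$ and $L=4$, are $M$-quasi-nonexpansive for some $M\in\mathcal M_\kappa$, and have exactly one fixed point. Suppose that, for every such $T$, a randomized method finds with probability at least $1/2$ a point $x$ with*
$$\|x-Tx\|\le\varepsilon,\qquad\|x\|\le1+\varepsilon.\tag{2.8}$$
*Then its worst-case number of evaluations is at least*
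$$\frac14\Big(\frac{\kappa-1}{48\sqrt\varepsilon}\Big)^{d-2}-1.$$

*Proof* Count the output as a last query, and suppose that there are at most $n$ queries. Write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$. Fix a unit vector $e\in\mathbb R^{d-1}$ and put $\theta=(\kappa-1)/(\kappa+1)$.

Choose a maximal set of vectors $b\perp e$ with $\|b\|\le\theta/2$ and mutual distances greater than $8\sqrt\varepsilon$. Let $V$ consist of the corresponding unit vectors $v=\sqrt{1-\|b\|^2}\,e+b$. Comparison of volumes gives
$$|V|\ge\Big(\frac{\theta}{16\sqrt\varepsilon}\Big)^{d-2}.$$
For $v\in V$, put $w=b/\sqrt{1-\|b\|^2}$ and $M_v=I+we^{\mathsf T}+ew^{\mathsf T}$. Then
$$\langle e,M_ve\rangle=1,\qquad M_ve=\|e+w\|v,\qquad M:=\frac{\operatorname{diag}(1,M_v)}{1-\theta}\in\mathcal M_\kappa.$$

Divide $[0,\varepsilon]$ into $2^{n+2}$ intervals of equal length $2\mu$, and let $s_*$ be one of their midpoints. Put $y_*=(1-\varepsilon)v$ and $p=(s_*,y_*)\in B$. Define
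$$\phi(y)=\min\{2\varepsilon,(1+3\varepsilon-\|y\|)_+\},\qquad\phi_v(y)=\min\{\phi(y),\langle v,y_*-y\rangle_+\}.$$
Let $\psi(s)$ be the truncation of $s-s_*$ to $[-\mu,\mu]$, and let $T=I-A$ with
$$A(s,y)=\Big(\psi(s),\ -\phi_v(y)e+(\mu-|s-s_*|)_+P_B(y-y_*)\Big).$$
Here $P_B$ is the projection onto the unit ball of $\mathbb R^{d-1}$.

The mapping $A$ is $4$-Lipschitz continuous, and $Ap=0$. Each of the two summands $a$ in the second component satisfies $\|a\|_{M_v}^2\le\langle a,y-y_*\rangle_{M_v}$. Also $\psi(s)^2\le\psi(s)(s-s_*)$. Consequently
$$\|Ax\|_M^2\le2\langle Ax,x-p\rangle_M,$$
that is, $\|Tx-p\|_M\le\|x-p\|_M$. If $Ax=0$, then $s=s_*$. Pairing the second component with $M_v(y-y_*)$ then gives $y=y_*$. Thus $T$ belongs to the stated class.

We have $\phi_v=\phi$ outside the cap
$$\{y:\|y\|\le1+3\varepsilon,\ \langle v,y\rangle>1-3\varepsilon\}.$$
This cap lies within distance $4\sqrt\varepsilon$ of $v$, so the caps are disjoint. If $y$ is outside the cap of $v$ and $|s-s_*|\ge\mu$, then $A(s,y)$ equals
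$$\bar A(s,y)=\big(\mu\operatorname{sgn}(s-s_*),-\phi(y)e\big),\qquad\operatorname{sgn}0:=1.$$

Choose $v$ and $s_*$ independently and uniformly. Fix the random choices of the method and run it on $\bar A$. This run does not depend on $v$, so it enters the cap of $v$ with probability at most $n/|V|$. Each query has at most two possible answers, so fewer than $2^n$ query points can occur over all choices of $s_*$. Hence the run enters the strip $|s-s_*|<\mu$ with probability at most $1/4$.

If neither event occurs, the runs on $A$ and $\bar A$ coincide. Their output violates (2.8), since $\phi(y)=2\varepsilon$ for $\|y\|\le1+\varepsilon$. Therefore $n/|V|+1/4\ge1/2$. The assertion follows from $\theta\ge(\kappa-1)/3$. □

**Corollary 2.2** *The lower bound of Theorem* 2.2 *applies to $\varepsilon$-solutions with $N=1$, $F=I$ and $\eta=1$. It also applies to $\varepsilon$-fixed points with $N=2$ and $T_2=P_B$.*

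*Proof* In both cases the required point satisfies (2.8). □

Under (H), searching an $(\varepsilon/L)$-net of $B$ finds an $\varepsilon$-fixed point with at most $N(1+2L/\varepsilon)^d$ evaluations. This completes the last row of the table. Next we prove that Lemma 1.2 is optimal in $d$ and $\varepsilon$.

**Theorem 2.3** *Let $d\ge8$ and $0<\varepsilon\le d^{-50}$. Suppose that a deterministic method finds an $\varepsilon$-fixed point of every mapping that satisfies* (H) *with $N=L=1$ and $\kappa=2$, is $M$-quasi-nonexpansive for some $M\in\mathcal M_2$, and has exactly one fixed point. Then its worst-case number of evaluations is at least*
$$\frac{d^2}{256}\log_2\frac1\varepsilon-1.$$

*Proof* Count the output as a query. Suppose that $n<d^2\log_2(1/\varepsilon)/256$ queries always suffice. Put
$$m=\lfloor d/2\rfloor,\quad J=\lfloor d/4\rfloor,\quad r=\frac1{100d},\quad\rho=\frac1{4\sqrt d},\quad\delta=\varepsilon^{1/4},$$
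and write $x=(t,y)\in\mathbb R^m\times\mathbb R^{d-m}$. We first assign a unit vector to each query.

We maintain sets $K_1,\dots,K_{d-m}$, each initially the ball of radius $r$ about $0$ in $\mathbb R^m$. They contain the candidates for the rows of a matrix $E$. At stage $k$ we also have vectors $t^1,\dots,t^{k-1}$ and orthonormal vectors $v_1,\dots,v_k$, with $v_k$ orthogonal to $V=\operatorname{span}\{t^1,\dots,t^{k-1}\}$. Initially $k=1$. To a query $x=(t,y)$, assign $a$ by the first applicable rule.

1. If $\|x\|>4$, put $a=x/\|x\|$.
2. If $\operatorname{dist}(t,V)\le\rho$, put $a=(-v_k,0)$.
3. Suppose that, for some $j$ and some sign $\sigma$, the set $\{z\in K_j:\sigma(y_j+\langle z,t\rangle)\ge\delta\}$ has at least a quarter of the volume of $K_j$. Replace $K_j$ by this set and put $a=(0,\sigma e_j)$.
4. Otherwise intersect every $K_j$ with the slab $|y_j+\langle z,t\rangle|<\delta$, which retains at least half its volume. Put $t^k=t$. Choose a unit vector $v_{k+1}$ orthogonal to $t^1,\dots,t^k,v_1,\dots,v_k$, put $a=(-v_{k+1},0)$, and pass to stage $k+1$.

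The vector $v_{k+1}$ exists for $k<J$. We claim that rule 4 is not reached a $J$th time. If it were, each $K_j$ would lie in $J$ slabs, whose normals $t^i$ each have distance greater than $\rho$ from the span of their predecessors. The projection of $K_j$ onto the span of these normals would have volume at most $(2\delta/\rho)^J$.

The volumes $\upsilon_i$ of the Euclidean unit balls satisfy $\upsilon_{i-1}/\upsilon_i\le i/2$. So each $K_j$ would have at most the fraction $(m\delta/(\rho r))^J$ of its initial volume. By construction, the product of these fractions is at least $4^{-n}2^{-(d-m)J}$. Hence
$$4^n\ge\Big(\frac{\rho r}{2m\delta}\Big)^{(d-m)J}\ge\big(\varepsilon^{-1/8}\big)^{d^2/16},$$
contrary to the bound on $n$.

After the last query, at stage $k\le J$, choose row $j$ of $E$ from $K_j$ and put
$$M=\begin{pmatrix}I&E^{\mathsf T}\\E&I\end{pmatrix},\qquad\tau=\frac{v_1+\dots+v_k}{\sqrt d},\qquad p=M^{-1}(\tau,0).$$
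Since $\|E\|\le1/(100\sqrt d)$ and $\|\tau\|\le1/2$, we have $p\in B$, and a positive multiple of $M$ belongs to $\mathcal M_2$. Moreover,
$$M(x-p)=(t+E^{\mathsf T}y-\tau,\ y+Et).$$
Thus $\langle a,x-p\rangle_M$ is at least $\|x\|/2$ under rule 1, at least $1/(2\sqrt d)$ under rules 2 and 4, and at least $\delta$ under rule 3. In every case it is at least $\frac\delta6(1+\|x-p\|)$.

Let $x_j$ be the $j$th query and $a_j$ its vector. With $s=\delta/20$ and $\gamma=\delta/12$, it follows that
$$\langle a_j,x-p\rangle_M\ge\gamma(1+\|x-p\|)\quad\text{whenever }\|x-x_j\|\le s.\tag{2.9}$$

We now define the mapping. Put $W_0=0$ and $W_j(x)=\max_{i\le j}(1-\|x-x_i\|/s)_+$. With $\beta=s/(4n)$, let
$$Ax=\beta\Big[\sum_{j=1}^n\big(W_j(x)-W_{j-1}(x)\big)a_j+\big(1-W_n(x)\big)P_B(x-p)\Big].$$
Since $W_i(x_j)=1$ for $i\ge j$, the value $Ax_j$ depends only on the first $j$ queries and their vectors. So it can be given as the answer when $x_j$ is queried.

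Each $W_j$ is $(1/s)$-Lipschitz continuous. The bracket therefore has Lipschitz constant at most $(2n+1)/s+1\le4n/s$, and $A$ is $1$-Lipschitz continuous.

By (2.9), $W_n(p)=0$, so $Ap=0$. The same inequality gives $\langle Ax,x-p\rangle_M>0$ for $x\ne p$. Furthermore, $Ax$ is a convex combination of $\beta P_B(x-p)$ and of vectors $\beta a_j$ with $\|x-x_j\|\le s$. Each of these vectors $b$ satisfies the convex inequality $\|b\|_M^2\le2\langle b,x-p\rangle_M$. Hence $T=I-A$ is $M$-quasi-nonexpansive, and $p$ is its only fixed point.

Finally, $W_n(x_j)=1$, so (2.9) gives
$$\|Ax_j\|\ge\frac{\beta\gamma}2=\frac{\sqrt\varepsilon}{1920\,n}>\varepsilon$$
at every query, including the output. This is a contradiction. □

**Remark 2.2** The mappings just constructed need not be pseudocontractive. We do not know whether the factor $d^2$ is necessary for pseudocontractions, or for the contractions of [7].

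Our last theorem shows that no deterministic method extends the Hilbert space theorem of [2] to different unknown inner products. The obstruction is the lack of access to an adjoint, and is related to Seidman's nonconvergence example [16].

**Theorem 2.4** *Let $H=\ell^2\times\ell^2$, let $e_0\in\ell^2$ be a unit vector, and let $\theta>0$. For a linear operator $G$ on $\ell^2$ with $\|G\|\le\theta$, put*
$$T_1(x,y)=(x,0),\qquad T_2(x,y)=(x,Gx),\qquad F(x,y)=(x-e_0,y).$$
*No deterministic method that uses finitely many evaluations per iterate converges weakly to the solution of* (1.1) *for every such $G$.*

Here $T_1$ is an orthogonal projection. The mapping $T_2$ is an orthogonal projection for the norm $(\|x\|^2+\|y-Gx\|^2)^{1/2}$, which is within a factor $1+\theta$ of the given norm.

*Proof* The solution is $(P_{\ker G}e_0,0)$. Fix an orthonormal sequence $(g_j)_{j\ge0}$ and put $g_{-1}=0$. For a finite or infinite orthonormal list $e_0,e_1,\dots$, define
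$$Ge_j=\frac\theta3\big(2^{-j}g_j-2^{2-j}g_{j-1}\big),$$
and let $G$ vanish on the orthogonal complement of the list. Then $\|G\|\le\theta$.

For a finite list, $G$ is injective on its span, so $P_{\ker G}e_0=0$. For an infinite list, the kernel within its closed span is generated by $\sum_j2^{-j}e_j$, so $\langle P_{\ker G}e_0,e_0\rangle=3/4$.

Build the list while the method runs. Choose each new $e_j$ orthogonal to the earlier ones and to the first components of all earlier queries. Earlier answers are then unchanged. Let $c_n$ be the inner product of the $n$th iterate with $(e_0,0)$. Alternate between two modes: leave the list unchanged until $c_n<1/4$; then append one vector after every iterate until $c_n>1/2$.

If some mode lasts forever, $(c_n)$ does not tend to the value required for the resulting $G$. Otherwise $(c_n)$ does not converge. □

## 3 Numerical example

**Example 3.1** On $\mathbb R^2$, let $F=I$ and
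$$T_1(s,t)=\Big(s,\frac{s-1}4\Big),\qquad T_2(s,t)=\Big(s,-\frac{s-1}4\Big).$$
These are the metric projections onto two lines for the squared norms $s^2+(t-s/4)^2$ and $s^2+(t+s/4)^2$, respectively. Both matrices have condition number less than $2$. Thus Theorem 2.1 applies with $\kappa=L=\Gamma=2$, and its outputs converge to the only common fixed point $(1,0)$.

In (1.2), take $\mu=1$, $\lambda_n=1/(n+1)$, $\alpha_{n1}=\alpha_{n2}=1/4$, $\beta_{n1}=\beta_{n2}=1/8$ and $\beta_{n0}=3/4$. These parameters meet the conditions of [2]. The iteration becomes
$$(s_{n+1},t_{n+1})=\frac n{n+1}\Big(s_n,\frac34t_n\Big).$$
Started at the solution $x_1=(1,0)$, it gives $x_n=(1/n,0)$. The iterates leave the solution, and both residuals tend to $1/4$; see Table 1.

**Table 1 Exact values for iteration (1.2) in Example 3.1**

| $n$ | 1 | 2 | 10 | 100 | 1,000 |
|---|---|---|---|---|---|
| $s_n$ | 1 | 0.5 | 0.1 | 0.01 | 0.001 |
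| residual of either mapping | 0 | 0.125 | 0.225 | 0.2475 | 0.24975 |
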